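# On Point Convergence of Stochastic Gradient Methods for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank stochastic semidefinite programs are usually solved in the factored form $X=UU^\top$, where the optimal factors form an orbit of the orthogonal group. Existing analyses distinguish *submanifold convergence*, to this orbit, from *point convergence*, to one factor. We ask whether the first can hold without the second, given that every stochastic gradient is orthogonal to the orbit through the current iterate. For the variance reduced method SVRG-SDP with a small fixed step it cannot. For stochastic gradient descent with steps $\eta_t\propto t^{-a}$ it can, and we determine when.

If $a>1/3$, the factor almost surely follows a rigid rotation $\exp(\Omega\sum_{j<t}\eta_j^2)$, where $\Omega$ is an explicit skew-symmetric matrix. If $a\le1/3$ and the noise is nondegenerate, the factor accumulates on a whole component of the orbit. The threshold for point convergence is therefore $1/2$ when $\Omega\neq0$ and $1/3$ when $\Omega=0$.

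The rotation also affects Polyak–Ruppert averaging of the factors. When $\Omega\ne0$, the usual central limit theorem holds if and only if $a>5/8$. At $a=1/2$ the average converges to a wrong matrix, which we compute, although the iterates $X_t$ converge to the right one.

## 1. Introduction

Matrix sensing, phase retrieval and many embedding problems lead to the stochastic semidefinite program

$$\min_{X\in\mathbb S^p}\ f(X)=\frac1n\sum_{i=1}^nf_i(X)\quad\text{s.t.}\quad X\succeq0. \tag{1}$$

When the solution $X^*$ has small rank $r$, the factorization of Burer and Monteiro (2003) removes the constraint:

$$\min_{U\in\mathbb R^{p\times r}}\ g(U):=f(UU^\top). \tag{2}$$

Methods analysed for (2) include factored gradient descent (FGD; Bhojanapalli et al., 2016), stochastic gradient descent (SGD; Zeng et al., 2019) and stochastic variance reduced gradient methods (SVRG; Zeng et al., 2018, 2021).

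If $X^*=U^*U^{*\top}$, then $U^*R$ solves (2) for every orthogonal $R$. Zeng, Zha, Ma and Yao (2021) accordingly separate point convergence from submanifold convergence, and design their method SVRG-SDP with the second notion in view. We ask whether the two notions actually differ for the methods they compare. *Can $U_tU_t^\top$ converge while $U_t$ keeps moving along the orbit?*

There is a good reason to expect that it cannot. FGD, SGD and SVRG-SDP all have the form $U_{t+1}=(I-\eta_tv_t)U_t$ with $v_t$ symmetric. For a small step, $U_t^\top U_{t+1}$ is symmetric and positive semidefinite, so consecutive iterates are already optimally aligned. Neither the drift nor the noise has a component along the orbit. However, this is the parallel transport of Uhlmann (1986), and it has curvature: a small loop of $X_t$ rotates $U_t$ in proportion to the enclosed area. The question is whether these rotations add up.

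Several works treat SGD near a general manifold of minimizers. Fehrman et al. (2020) give rates of approach to the manifold. Li et al. (2022), building on Katzenberger (1991), derive the weak limit of the motion along it when a constant step $\eta$ tends to zero, over $O(\eta^{-2})$ iterations. Their limit has a noise-induced drift, and they show by an example that designed noise can drive motion around a circle. The rotation found below is that drift specialized to an orbit. Pashakhanloo and Koulakov (2023) compute, by a perturbative argument, a diffusion of order $\eta^3$ per step along the symmetry directions of a two-layer linear network. These results do not describe the almost sure motion of a single run with diminishing steps over infinite time.

For averaging, the theory of Ruppert (1988) and Polyak and Juditsky (1992) gives a central limit theorem at an isolated minimizer for $1/2<a<1$. For a manifold of minimizers, the best result we know is that of Dereich and Kassing (2023), who obtain one for $3/4<a<1$.

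In this paper we find the sharp exponents for problem (2). Table 1 summarizes the results. The main tool is a *normal form lemma* (Lemma 1). After a polynomial correction, the rotation made in one step is $\eta_t^2\Omega$, plus a centred term of size about $\eta_t^{3/2}$, plus a remainder of size about $\eta_t^3$.

**Table 1.** SGD with $\eta_t=\gamma t^{-a}$ on the event $X_t\to X^*$, for nondegenerate noise and $\Omega\neq0$. Here $\bar U_T$ is the average of the factors.

| Exponent | Factor $U_t$ | Estimate $\bar U_T\bar U_T^\top$ |
|---|---|---|
| $5/8<a<1$ | converges | central limit theorem (known for $a>3/4$) |
| $a=5/8$ | converges | central limit theorem with nonzero mean |
| $1/2<a<5/8$ | converges | error of exact order $T^{2-4a}$ |
| $a=1/2$ | rotates by an angle of order $\log t$ | wrong limit of rank $r$ |
| $1/3<a<1/2$ | rotates by an angle of order $t^{1-2a}$ | wrong limit of rank at most $r-2$ |
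| $a=1/3$ | accumulates on a whole component | does not converge to $X^*$ |
| $0<a<1/3$ | equidistributes on a component | converges to $0$ |

Section 2 recalls the methods, and Section 3 states the results. Section 4 proves the normal form lemma and Theorem 1. Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendices.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathfrak{so}(r)$ for the skew-symmetric $r\times r$ matrices. The symbol $\mathbb E_i$ denotes the average over $i\in\{1,\dots,n\}$, and $\mathcal F_t$ is the history before the $t$-th sample is drawn. Constants $c,C>0$ may depend on the problem and on the step size parameters.

## 2. Stochastic Gradient Schemes for SDP

### 2.1 SVRG-SDP

Write $X_t=U_tU_t^\top$, and let the indices $i_t$ be independent and uniform. SVRG-SDP takes the steps

$$U_{t+1}=U_t-\eta\big[\nabla f_{i_t}(X_t)-\nabla f_{i_t}(\tilde X)+\nabla f(\tilde X)\big]U_t, \tag{3}$$

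where the snapshot $\tilde X$ is reset to the current iterate every $m$ steps. The case $m=1$ is FGD.

### 2.2 SGD with Diminishing Step Sizes and Averaging

SGD starts from a deterministic point $U_{t_0}$ at a time $t_0\geq1$ and takes the steps

$$U_{t+1}=U_t-\eta_t\nabla f_{i_t}(X_t)U_t,\qquad \eta_t=\gamma t^{-a},\quad \gamma>0,\quad 0<a<1. \tag{4}$$

A bar denotes the arithmetic mean over $t_0\le t\le T$. The averaged factor $\bar U_T$ needs only $pr$ numbers of storage, and it gives the estimate

$$\hat X_T:=\bar U_T\bar U_T^\top .$$

We also put $s_t:=\sum_{j=t_0}^{t-1}\eta_j^2$.

## 3. Convergence Theory of the Factor

### 3.1 Assumptions and the Rotation Matrix

Fix $U^*\in\mathbb R^{p\times r}$ of rank $r$, and let $X^*=U^*U^{*\top}$. The orthogonal complement of the orbit at $U^*$ is the horizontal space (Journée et al., 2010)

$$\mathcal H=\{\Delta\in\mathbb R^{p\times r}:\ U^{*\top}\Delta\text{ is symmetric}\}.$$

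**Assumption 1.**

(a) Each $f_i$ is differentiable, and is $C^\infty$ near $X^*$.

(b) $\nabla g(U^*)=0$, and $H:=\frac12\nabla^2g(U^*)$ is positive definite on $\mathcal H$.

The operator $H$ is self-adjoint and vanishes on the tangent space of the orbit, so it maps $\mathcal H$ to itself. We regard it as an operator on $\mathcal H$.

Part (b) holds in the setting of Zeng et al. (2021), where $X^*$ solves (1) and $f$ is $(\mu,r)$-restricted strongly convex. In that setting $g(U)-g(U^*)\ge\frac\mu2\|UU^\top-X^*\|^2$ near $U^*$, and hence $H\succeq\mu\sigma_r(X^*)I$.

Let $\mathcal E(U,U^*)=\min_{R\in O(r)}\|U-U^*R\|^2$. Choosing a minimizing $R$ gives

$$U_t=(U^*+\Delta_t)R_t,\qquad\Delta_t\in\mathcal H,\quad R_t\in O(r),\quad \mathcal E(U_t,U^*)=\|\Delta_t\|^2 .$$

Near the orbit this decomposition is unique, and $R_t$ is the polar factor of $U^{*\top}U_t$. Submanifold convergence is the event

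$$\mathcal C:=\{\Delta_t\to0\}=\{X_t\to X^*\}.$$

Point convergence means that, in addition, $R_t$ converges. If SGD starts in a fixed small neighbourhood of the orbit, then $\mathbb P(\mathcal C)\to1$ as $t_0\to\infty$, for every $a\in(0,1)$ (Lemma 3).

The noise at the solution and its covariance are

$$\xi_i:=\nabla f_i(X^*)U^*\in\mathcal H,\qquad \Sigma:=\mathbb E_i[\xi_i\otimes\xi_i].$$

Note that $\mathbb E_i\xi_i=0$. We call the noise *nondegenerate* if $\Sigma\succ0$ on $\mathcal H$.

Let $D=U^{*\top}U^*$. Define the antisymmetric bilinear map $\omega:\mathcal H\times\mathcal H\to\mathfrak{so}(r)$ by

$$D\,\omega(\Delta,\Delta')+\omega(\Delta,\Delta')\,D=\Delta^\top\Delta'-\Delta'^\top\Delta .$$

Let $(e_j)$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j\ge\lambda>0$. The *rotation matrix* is

$$\Omega:=\sum_{j<k}\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\,\langle e_j,\Sigma e_k\rangle\,\omega(e_j,e_k)\ \in\mathfrak{so}(r). \tag{5}$$

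Equivalently, $\Omega=\mathbb E\,\omega(Z,HZ)$, where

$$Z\sim N(0,\Gamma),\qquad H\Gamma+\Gamma H=\Sigma. \tag{6}$$

The matrix $\Omega$ vanishes when $\Sigma$ commutes with $H$. Section 5 shows that it is generically nonzero in matrix sensing.

### 3.2 Point Convergence versus Submanifold Convergence

For the variance reduced method the two notions agree, because its steps are summable. This routine fact is proved in Appendix A.

**Proposition 1.** *Let Assumption 1 hold, fix $m$, and let $\eta>0$ be sufficiently small. Almost surely on $\mathcal C$, the iterates (3) converge to a point.*

All remaining results concern SGD.

**Theorem 1 (Rigid rotation).** *Let Assumption 1 hold and let $1/3<a<1$. Almost surely on $\mathcal C$, there is $R_\infty\in O(r)$ such that*

$$R_t=e^{s_t\Omega}R_\infty+o(t^{-\theta})\qquad\text{for every }\theta<\frac{3a-1}2. \tag{7}$$

*Hence $U_t$ converges if $a>1/2$ or $\Omega=0$. Otherwise its set of limit points is $U^*\mathbb TR_\infty$, where $\mathbb T$ is the closure of $\{e^{s\Omega}:s\in\mathbb R\}$, a torus of positive dimension.*

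For $a\le1/2$ and $\Omega\ne0$ the total angle is infinite. Even so, (7) predicts the position on the orbit with vanishing error, and all the randomness lies in one matrix $R_\infty$.

**Theorem 2 (Spreading over the orbit).** *Let Assumption 1 hold with $r\ge2$ and nondegenerate noise, and let $0<a\le1/3$. Almost surely on $\mathcal C$, the set of limit points of $U_t$ is a whole connected component of the orbit. If $a<1/3$, the empirical distribution of $R_{t_0},\dots,R_T$ converges weakly to normalized Haar measure on the corresponding component of $O(r)$.*

**Corollary 1.** *Let Assumption 1 hold with $r\ge2$ and nondegenerate noise. Almost surely on $\mathcal C$, SGD has point convergence if and only if either $a>1/2$, or $a>1/3$ and $\Omega=0$.*

**Remark 1 (Rates).** The two notions can have different rates even when both hold. If $\Omega\ne0$ and $1/2<a<2/3$, then by (7) and Lemma 3 the distance from $U_t$ to its limit has exact order $t^{1-2a}$. The distance to the orbit is at most $t^{-a/2+o(1)}$, which is polynomially smaller.

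### 3.3 Averaging the Factors

Define

$$\mathcal J\Delta:=U^*\Delta^\top+\Delta U^{*\top},\qquad B_a:=\frac{\gamma^4}{4(3-4a)(1-a)^2}\,U^*\Omega\Omega^\top U^{*\top}.$$

Let $\mathcal N$ be the image under $\mathcal J$ of a $N(0,H^{-1}\Sigma H^{-1})$ vector. This is the usual Polyak–Ruppert limit, written in terms of $X$.

**Theorem 3 (Sharp exponents for averaging).** *Let Assumption 1 hold and let $\mathbb P(\mathcal C)>0$. Below, $\Rightarrow$ denotes convergence in law conditionally on $\mathcal C$, and all other statements hold almost surely on $\mathcal C$.*

*(a) If $a>5/8$, or if $a>1/2$ and $\Omega=0$, then $\sqrt T(\hat X_T-X^*)\Rightarrow\mathcal N$.*

*(b) If $a=5/8$, then $\sqrt T(\hat X_T-X^*)\Rightarrow\mathcal N-B_{5/8}$.*

*(c) If $1/2<a<5/8$, then $T^{4a-2}(\hat X_T-X^*)\to-B_a$.*

*(d) If $a=1/2$, then $\hat X_T\to U^*(I+\gamma^4\Omega\Omega^\top)^{-1}U^{*\top}$.*

*(e) If $1/3<a<1/2$, then $\hat X_T\to U^*\Pi\,U^{*\top}$, where $\Pi$ is the orthogonal projector onto $\ker\Omega$.*

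*(f) Let $r\ge2$ and let the noise be nondegenerate. If $a<1/3$, then $\hat X_T\to0$. If $a=1/3$, then $\hat X_T\not\to X^*$.*

The exponent $5/8$ has a simple source. Over the averaging window the factors are spread along an arc of length about $T^{1-2a}$. Their mean therefore lies off the orbit by about $T^{2-4a}$, and this is smaller than the statistical error $T^{-1/2}$ exactly when $a>5/8$.

**Remark 2 (A remedy).** Aligning each iterate with its predecessor changes nothing, since they are already aligned. Aligning every iterate with one *fixed* matrix $W$ does help, provided $W^\top U^*$ is invertible. The rotation of $U_t$ closest to $W$ equals $\phi(\Delta_t)$ for a smooth map $\phi$. By Lemma 3, the average of these matrices is $\phi(\bar\Delta_T)+O(T^{-2b})$ for every $0<b<a/2$. Its Gram matrix is thus $X^*+\mathcal J\bar\Delta_T+O(T^{-2b})$. This estimate is consistent for every $a$, and by (18) it satisfies the limit theorem in (a) for every $a>1/2$. Intrinsic averaging on manifolds is studied by Tripuraneni et al. (2018).

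## 4. Normal Form Lemma and Proof of Theorem 1

The error $\Delta_t$ is of size about $\sqrt{\eta_t}$. We therefore give each coordinate of $\Delta$ weight 1 and give $\eta$ weight 2, and we set

$$\varepsilon:=\|\Delta\|+\sqrt\eta .$$

Let $\mathcal P_k$ be the space of (vector- or matrix-valued) polynomials in $(\Delta,\eta)$ that are homogeneous of weight $k$. The symbol $O_k$ denotes a smooth function of $(\Delta,\eta)$ near the origin that is $O(\varepsilon^k)$ for $\eta\ge0$. By Taylor's theorem, such a function is an element of $\mathcal P_k$ plus $O_{k+1}$.

Lemma 2 in Appendix A shows that a step of size $\eta$ with index $i$ maps $(\Delta,R)$ to $(\Delta',e^{A_i}R)$, where $\Delta'=\Delta-\eta h_i$ and

$$h_i=\xi_i+O(\|\Delta\|),\qquad \mathbb E_ih_i=H\Delta+O(\|\Delta\|^2+\eta\|\Delta\|), \tag{8}$$

$$A_i=\eta\big(\omega(\Delta,\xi_i)+O_2\big),\qquad\mathbb E_iA_i=\eta\big(\omega(\Delta,H\Delta)+O_3\big). \tag{9}$$

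The mean rotation in (9) depends on the fluctuating variable $\Delta$. We remove this dependence with a corrector, following the perturbed test function method of stochastic approximation (Kushner and Yin, 2003). Define a symmetric bilinear map $\beta$ and a bilinear map $\chi:=\omega-2\beta$ by

$$\beta(e_j,e_k)=\frac{\lambda_k-\lambda_j}{2(\lambda_j+\lambda_k)}\,\omega(e_j,e_k),\qquad\chi(e_j,e_k)=\frac{2\lambda_j}{\lambda_j+\lambda_k}\,\omega(e_j,e_k). \tag{10}$$

Expanding in the eigenbasis gives

$$2\beta(\Delta,H\Delta)=\omega(\Delta,H\Delta),\qquad\mathbb E_i\beta(\xi_i,\xi_i)=\Omega. \tag{11}$$

**Lemma 1 (Normal form lemma).** *There is an $\mathfrak{so}(r)$-valued polynomial $\psi=\beta(\Delta,\Delta)+q_3(\Delta,\eta)$, with $q_3\in\mathcal P_3$, such that*

$$\tilde A_i:=\log\big(e^{\psi(\Delta',\eta)}e^{A_i}e^{-\psi(\Delta,\eta)}\big)$$

*satisfies*

$$\tilde A_i=\eta\big(\chi(\Delta,\xi_i)+O_2\big),\qquad\mathbb E_i\tilde A_i=\eta^2\Omega+\eta\,O_4. \tag{12}$$

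*Proof.* Let $q_3$ be arbitrary for now, and put $\delta_i=\psi(\Delta',\eta)-\psi(\Delta,\eta)$. By (8),

$$\delta_i=-\eta\big(2\beta(\Delta,\xi_i)+O_2\big),\qquad \mathbb E_i\delta_i=\eta\,O_2 .$$

The Baker–Campbell–Hausdorff formula gives

$$\tilde A_i=\delta_i+A_i+\big[\psi,\tfrac12\delta_i+A_i\big]+O\Big(\|\psi\|^2(\|\delta_i\|+\|A_i\|)+(\|\delta_i\|+\|A_i\|)^2\Big).$$

We have $\psi=O_2$, and both $\delta_i$ and $A_i$ are $\eta\,O_1$. The remainder is smooth and vanishes at $\eta=0$, so it is $\eta\,O_4$. The commutator is $\eta\,O_3$. Together with (9), this proves the first claim.

The mean of the commutator is $\eta\,O_4$, because $\psi$ does not depend on $i$ and both $\mathbb E_i\delta_i$ and $\mathbb E_iA_i$ are $\eta\,O_2$. Hence

$$\mathbb E_i\tilde A_i=\mathbb E_iA_i+\mathbb E_i\delta_i+\eta\,O_4 .$$

Let $\mathcal G$ be the operator of Lemma 4. By (11), it maps $\beta(\Delta,\Delta)$ to $-\omega(\Delta,H\Delta)+\eta\Omega$. So (9) and Lemma 4(a) give

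$$\mathbb E_i\tilde A_i=\eta\big(\eta\Omega+P_3+\mathcal Gq_3+O_4\big),$$

where $P_3\in\mathcal P_3$ is $\mathfrak{so}(r)$-valued and does not depend on $q_3$. By Lemma 4(b) we can choose $q_3$ with $\mathcal Gq_3=-P_3$. ∎

**Localization.** All three theorems use the following set-up. Fix $b\in(0,a/2)$ and a large time $t_1$, and let

$$\tau:=\inf\{t\ge t_1:\ \|\Delta_t\|>t^{-b}\}.$$

By Lemma 3, the events $\{\tau=\infty\}$ increase to $\mathcal C$ as $t_1\to\infty$, up to a null set. It is therefore enough to argue on $\{\tau=\infty\}$.

For $t_1\le t<\tau$ we have $\varepsilon_t=O(t^{-b})$, with a deterministic constant. Put $\tilde R_t:=e^{\psi(\Delta_t,\eta_t)}R_t$. The polynomial $\psi$ depends on $\eta$ only through a term that is $\eta$ times a linear function of $\Delta$. Also $\eta_{t+1}-\eta_t=O(\eta_t/t)$. Thus, for $t_1\le t<\tau$,

$$\tilde R_{t+1}=\big(e^{\tilde A_{i_t}}+O(\varepsilon_t^3/t)\big)\tilde R_t . \tag{13}$$

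*Proof of Theorem 1.* We may assume $\theta\ge0$. Choose $b<a/2$ with $\theta<3b-\frac12$. Let $Q_t=e^{-s_t\Omega}\tilde R_t$. By (12) and (13), for $t_1\le t<\tau$,

$$Q_{t+1}-Q_t=e^{-s_t\Omega}\big(\tilde A_{i_t}-\eta_t^2\Omega\big)\tilde R_t+O(\varepsilon_t^6+\varepsilon_t^3/t).$$

This increment is $O(t^{-3b})$, and its conditional mean is $O(t^{-6b}+t^{-1-3b})$.

Multiply the increments by $\mathbf 1_{t<\tau}$ and split them into conditional means and martingale differences. The tail sums of the means are $O(t^{1-6b}+t^{-3b})=o(t^{-\theta})$. By Lemma 5, the martingale differences form an almost surely convergent series with tail sums $o(t^{-\theta})$. So on $\{\tau=\infty\}$ we have $Q_t=R_\infty+o(t^{-\theta})$ for an orthogonal matrix $R_\infty$.

Finally, $\tilde R_t-R_t=O(t^{-2b})$, and $2b>3b-\frac12$. This proves (7).

If $a>1/2$, then $s_t$ converges. If $a\le1/2$, then $s_t\to\infty$ and $s_{t+1}-s_t\to0$, so the limit points of $e^{s_t\Omega}$ are exactly the points of $\mathbb T$. ∎

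## 5. Examples

### 5.1 The Square Loss

Suppose that $f(X)=\frac12\|X-X^*\|^2+\text{const}$. Let $X^*=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, with $\sigma_l>0$ for $l\le r$ and $\sigma_l=0$ for $l>r$. Let $U^*$ consist of the first $r$ columns of $(X^*)^{1/2}$, and put $G_i=\nabla f_i(X^*)$.

**Proposition 2.** *In this setting,*

$$\Omega_{jk}=\frac{\sqrt{\sigma_j\sigma_k}\,(\sigma_k-\sigma_j)}{\sigma_j+\sigma_k}\sum_{l=1}^p\frac{\mathbb E_i[(G_i)_{lj}(G_i)_{lk}]}{\sigma_j+\sigma_k+2\sigma_l}. \tag{14}$$

*Proof.* Every element of $\mathcal H$ equals $SU^*$ for some symmetric $S$, and $H(SU^*)=(X^*S+SX^*)U^*$. So $H$ multiplies the coordinate $S_{lj}$, $j\le r$, by $\sigma_l+\sigma_j$. Writing $Z=SU^*$, equation (6) gives

$$\mathbb E[S_{lj}S_{lk}]=\frac{\mathbb E_i[(G_i)_{lj}(G_i)_{lk}]}{\sigma_j+\sigma_k+2\sigma_l}.$$

The definition of $\omega$ gives

$$\omega(SU^*,S'U^*)_{jk}=\frac{\sqrt{\sigma_j\sigma_k}}{\sigma_j+\sigma_k}(SS'-S'S)_{jk}.$$

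Substituting both into $\Omega=\mathbb E\,\omega(Z,HZ)$ yields (14). ∎

For a concrete case, take $n=2$, $r=2$ and $f_\pm(X)=\frac12\|X-X^*\mp N\|^2$, with

$$X^*=\begin{pmatrix}4&0&0\\0&1&0\\0&0&0\end{pmatrix},\qquad N=\begin{pmatrix}0&0&1\\0&0&1\\1&1&0\end{pmatrix}.$$

Both components are strongly convex with condition number 1, and (14) gives $\Omega_{12}=-6/25$. With $\eta_t=2/\sqrt t$, almost surely on the event $X_t\to X^*$, the factor turns through the angle $\frac{24}{25}\log t+O(1)$, and

$$\bar U_T\bar U_T^\top\to\frac{625}{1201}\,X^* .$$

With $\eta_t=\gamma t^{-2/5}$, the averaged factor tends to zero on the same event, for every $\gamma>0$.

### 5.2 Matrix Sensing

Fix $X^*$ as in Proposition 2, with $r\ge2$ and $\sigma_1\ne\sigma_2$, and let $n\ge p(p+1)$. Consider

$$f_i(X)=\tfrac12\big(y_i-\langle M_i,X\rangle\big)^2,\qquad y_i=\langle M_i,X^*\rangle+z_i,\qquad \sum_iz_iM_i=0,$$

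with $M_i\in\mathbb S^p$. The last condition makes $X^*$ a solution of (1). We take $M_1,\dots,M_{n-1}$ and $z$, with $z_n\ne0$, as free parameters.

**Proposition 3.** *For Lebesgue-almost every choice of the parameters, Assumption 1 holds, the noise is nondegenerate, and $\Omega\ne0$.*

*Proof.* The operators $H$ and $\Sigma$ are positive semidefinite and depend rationally on the parameters. By (6), so does $\Omega$. It is enough to find one choice at which $\det H$, $\det\Sigma$ and $\Omega_{12}$ are all nonzero.

Take an orthonormal basis of $\mathbb S^p$ whose first element is a multiple of the all-ones matrix. Use each basis element twice, scaled by $\sqrt{n/2}$ and with opposite nonzero residuals. Set the other $M_i$ to zero, and order the samples so that $z_n\neq0$. Then $f=\frac12\|X-X^*\|^2+\text{const}$ and $\Sigma\succ0$. If the residuals of the first basis element are large enough, (14) gives $\Omega_{12}\ne0$. ∎

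## 6. Conclusion

Point convergence and submanifold convergence agree for SVRG-SDP with a small fixed step, but not for SGD. Although no step of SGD has a component along the orbit, the areas swept by the error produce a systematic rotation on the time scale $\sum\eta_t^2$ and a random one on the time scale $\sum\eta_t^3$. These give the thresholds $1/2$ and $1/3$ for point convergence, and the threshold $5/8$ for averaging the factors.

Our results are asymptotic, and they assume that the width of the factor equals the rank of $X^*$. We have not treated wider factors, for which $H$ can be singular.

## Appendix A. Preliminary Lemmas

**Lemma 2 (One step).** *Let $V=U^*+\Delta$ and $F_i=\nabla f_i(VV^\top)V$. There are smooth functions $h_i(\Delta,\eta)\in\mathcal H$ and $A_i(\Delta,\eta)\in\mathfrak{so}(r)$, defined near the origin, such that*

$$V-\eta F_i=(U^*+\Delta-\eta h_i)\,e^{A_i},$$

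*and (8) and (9) hold.*

*Proof.* The map $(\Delta,A)\mapsto(U^*+\Delta)e^A$ is a local diffeomorphism from $\mathcal H\times\mathfrak{so}(r)$ to $\mathbb R^{p\times r}$ at the origin. This gives the decomposition with smooth $h_i$ and with $A_i=\eta\alpha_i$ for smooth $\alpha_i$. It is the decomposition of Section 3.1, because $U^{*\top}(U^*+\Delta-\eta h_i)$ is symmetric and positive definite. The update commutes with right multiplication by orthogonal matrices, so it sends $R$ to $e^{A_i}R$.

At $\Delta=0$ we have $F_i=\xi_i\in\mathcal H$. Hence $h_i(0,\eta)=\xi_i$ and $\alpha_i(0,\eta)=0$ for all small $\eta$. It follows that $h_i$ and $\alpha_i$ differ from their values at $\eta=0$ by $O(\eta\|\Delta\|)$.

Differentiating the decomposition at $\eta=0$ gives $h_i=F_i+V\alpha_i$ there. The matrices $U^{*\top}h_i$, $V^\top F_i$ and $P:=U^{*\top}V$ are symmetric. Therefore, at $\eta=0$,

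$$P\alpha_i+\alpha_iP=F_i^\top U^*-U^{*\top}F_i=\Delta^\top F_i-F_i^\top\Delta .$$

This equation is linear in $(\alpha_i,F_i)$, and $P=D+O(\|\Delta\|)$ does not depend on $i$. Also $F_i=\xi_i+O(\|\Delta\|)$ and $\mathbb E_iF_i=H\Delta+O(\|\Delta\|^2)$. So at $\eta=0$,

$$\alpha_i=\omega(\Delta,\xi_i)+O(\|\Delta\|^2),\qquad \mathbb E_i\alpha_i=\omega(\Delta,H\Delta)+O(\|\Delta\|^3).$$

Both (8) and (9) follow. ∎

**Lemma 3 (Distance to the orbit).** *For every $0<b<a/2$, almost surely on $\mathcal C$, we have $\|\Delta_t\|\le t^{-b}$ for all large $t$. Moreover, there is $\rho>0$ such that $\mathbb P(\mathcal C)\to1$ as $t_0\to\infty$, uniformly over initial points with $\|\Delta_{t_0}\|\le\rho/2$.*

*Proof.* By (8), there is $\rho>0$ such that $\langle\Delta,\mathbb E_ih_i\rangle\ge\frac\lambda2\|\Delta\|^2$ whenever $\|\Delta\|\le\rho$ and $\eta$ is small. For each integer $k\ge1$, Taylor's theorem and Young's inequality give

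$$\begin{aligned}\mathbb E_i\|\Delta'\|^{2k}&\le(1-k\lambda\eta)\|\Delta\|^{2k}+C_k\big(\eta^2\|\Delta\|^{2k-2}+\eta^{2k}\big)\\&\le\big(1-\tfrac12k\lambda\eta\big)\|\Delta\|^{2k}+C_k'\eta^{k+1}.\end{aligned} \tag{15}$$

Let $t_1$ be large, and let $\sigma$ be the first time $t\ge t_1$ with $\|\Delta_t\|>\rho$. Since $\eta_{t+1}/\eta_t=1-o(\eta_t)$, induction in (15) yields

$$\mathbb E\big[\|\Delta_t\|^{2k}\mathbf 1_{t<\sigma}\big]=O(\eta_t^k).$$

Thus $\mathbb P(\|\Delta_t\|>t^{-b},\,t<\sigma)=O(t^{-k(a-2b)})$, which is summable for large $k$. The Borel–Cantelli lemma proves the bound on $\{\sigma=\infty\}$, and these events cover $\mathcal C$ as $t_1$ varies.

For the second claim take $t_1=t_0$. Optional stopping in (15) gives

$$\mathbb P(\sigma<\infty)\le4^{-k}+C_k'\rho^{-2k}\sum_{t\ge t_0}\eta_t^{k+1}.$$

Choose $k$ large, and then $t_0$ large. ∎

**Lemma 4 (Correctors).** *For a polynomial $q(\Delta,\eta)$ let*

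$$\mathcal Gq:=-\partial_\Delta q[H\Delta]+\frac\eta2\,\mathbb E_i\,\partial_\Delta^2q[\xi_i,\xi_i].$$

*(a) If $q\in\mathcal P_k$, then $\mathbb E_iq(\Delta',\eta)-q(\Delta,\eta)=\eta(\mathcal Gq+O_{k+1})$.*

*(b) For each $P\in\mathcal P_k$ there is $q\in\mathcal P_k$, with values in the same space, such that $\mathcal Gq+P=\eta^{k/2}\,\mathbb EP(Z,1)$. The right side is zero when $k$ is odd.*

*Proof.* For (a), expand $q(\Delta-\eta h_i,\eta)$ in powers of $\eta h_i$. By (8), the terms of orders one and two have mean $\eta(\mathcal Gq+O_{k+1})$. A term of order $j\ge3$ is $\eta^jO_{k-j}$, and hence is $\eta\,O_{k+1}$.

For (b), use the coordinates $x_j=\langle e_j,\Delta\rangle$. The operator $\mathcal G$ preserves weight. It maps a monomial $x^\nu\eta^l$ to $-(\sum_j\nu_j\lambda_j)x^\nu\eta^l$ plus terms of lower degree in $x$. By descending induction on that degree, we can cancel every monomial of $P$ that involves $x$. What remains is a constant multiple of $\eta^{k/2}$, or nothing if $k$ is odd. Gaussian integration by parts and (6) give $\mathbb E\,\mathcal Gq(Z,1)=0$, which identifies the constant. ∎

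**Lemma 5.** *Let $\zeta_t$ be martingale differences with $\|\zeta_t\|\le Ct^{-\kappa}$, and let $\theta<\kappa-\frac12$. Almost surely, $\sum_{t\ge T}\zeta_t=o(T^{-\theta})$ if $\theta\ge0$, and $\sum_{t\le T}\zeta_t=o(T^{-\theta})$ if $\theta<0$.*

*Proof.* The martingale $\sum_t t^\theta\zeta_t$ is bounded in $L^2$, so it converges almost surely. Summation by parts gives both claims. ∎

*Proof of Proposition 1.* Let $v_t$ be the bracket in (3), let $V_t=U^*+\Delta_t$, and let $\tilde\Delta$ be the error of the snapshot. Near the orbit,

$$\mathbb E[v_tV_t\mid\mathcal F_t]=H\Delta_t+O(\|\Delta_t\|^2),\qquad \|v_tV_t\|\le C(\|\Delta_t\|+\|\tilde\Delta\|).$$

Also $\|\Delta_{t+1}\|\le\|\Delta_t-\eta v_tV_t\|$. So in a small neighbourhood of the orbit, and for small $\eta$,

$$\mathbb E\big[\|\Delta_{t+1}\|^2\mid\mathcal F_t\big]\le(1-\lambda\eta)\|\Delta_t\|^2+\tfrac12\lambda\eta\|\tilde\Delta\|^2 .$$

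This is a recursion of the form used by Zeng et al. (2021). Start at the beginning of any epoch, and kill the process when it leaves the neighbourhood. The killed second moment stays below its value at the start of the current epoch, and each epoch multiplies it by at most $\frac12(1+(1-\lambda\eta)^m)<1$. Hence $\sum_t\|U_{t+1}-U_t\|<\infty$ almost surely on the event that the process is never killed. These events cover $\mathcal C$. ∎

## Appendix B. Proof of Theorem 2

We use representations of $SO(r)$, as in the theory of random walks on compact groups (Kawada and Itô, 1940). The increments here are dependent, so one more corrector is needed.

Localize with $3a/7<b<a/2$. Then $\varepsilon_t^7=o(\eta_t^3)$ uniformly for $t<\tau$. The determinant of $R_t$ does not change between $t_1$ and $\tau$. We treat the event

$$\mathcal C_1=\{\tau=\infty,\ \det R_{t_1}=1\}.$$

The other sign reduces to this one if all iterates are multiplied on the right by a fixed reflection.

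Let $\pi$ be a finite-dimensional unitary representation of $SO(r)$ with no nonzero fixed vector. Its derivative $\pi'$ takes skew-Hermitian values.

### B.1 A Contraction Estimate

Define the Hermitian matrix

$$K:=-\tfrac12\,\mathbb E\,\mathbb E_i\big[\pi'(\chi(Z,\xi_i))^2\big]\succeq0 .$$

We first show that $K\succ0$. The noise is nondegenerate, so the $\xi_i$ span $\mathcal H$ and $\Gamma\succ0$. If $v^*Kv=0$, it follows that $\pi'(\chi(\Delta,\Delta'))v=0$ for all $\Delta,\Delta'\in\mathcal H$.

By (10), the values of $\chi$ and of $\omega$ have the same span. For symmetric $S,S'$, the right side of the equation defining $\omega(SU^*,S'U^*)$ is $U^{*\top}[S,S']U^*$. Commutators of symmetric matrices span $\mathfrak{so}(p)$, so the values of $\omega$ span $\mathfrak{so}(r)$. Thus $v$ is a fixed vector of $\pi$, and $v=0$.

Next, write $\mathbb E_i\tilde A_i=\eta^2\Omega+\eta(p_4+O_5)$, where $p_4\in\mathcal P_4$ is $\mathfrak{so}(r)$-valued. By (12),

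$$\mathbb E_i\,\pi(e^{\tilde A_i})=I+\eta^2\pi'(\Omega)+\eta P+O(\varepsilon^7),$$

where

$$P:=\pi'(p_4)+\tfrac\eta2\,\mathbb E_i\,\pi'(\chi(\Delta,\xi_i))^2\in\mathcal P_4 .$$

We have $\mathbb EP(Z,1)=J-K$ with $J$ skew-Hermitian. By Lemma 4(b), there is $q\in\mathcal P_4$ with $\mathcal Gq+P=\eta^2(J-K)$. Since $q=O_4$ and $\tilde A_i=O_3$, Lemma 4(a) gives

$$\mathbb E_i\big[(I+q(\Delta',\eta))\,\pi(e^{\tilde A_i})\big]=L(\eta)\big(I+q(\Delta,\eta)\big)+O(\varepsilon^7), \tag{16}$$

where

$$L(\eta):=I+\eta^2\pi'(\Omega)+\eta^3(J-K).$$

Now $L(\eta)^*L(\eta)=I-2\eta^3K+O(\eta^4)$. Hence $\|L(\eta)\|_2\le1-c\eta^3$ for small $\eta$.

On the event $\{\tau>t_1,\ \det R_{t_1}=1\}$, define

$$Y_t=(I+q(\Delta_t,\eta_t))\,\pi(\tilde R_t)\quad(t_1\le t\le\tau),\qquad Y_{t+1}=L(\eta_t)Y_t\quad(t\ge\tau).$$

Set $Y_t=0$ off this event. For large $t_1$ we have $\|Y_t\|_2\le2$. On $\mathcal C_1$ we have $Y_t-\pi(R_t)\to0$.

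Since $a\le1/3$, we have $1/t=O(\eta_t^3)$, so the errors caused by the change of step size are $O(\varepsilon_t^9)$. Then (13) and (16) give, uniformly,

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]=L(\eta_t)Y_t+o(\eta_t^3).$$

The matrices $L(\eta_t)$ are deterministic, and $\sum_t\eta_t^3=\infty$. Iterating, we obtain a deterministic sequence $\nu_t\to0$ such that

$$\big\|\mathbb E[Y_t\mid\mathcal F_s]\big\|_2\le2\exp\Big(-c\sum_{j=s}^{t-1}\eta_j^3\Big)+\nu_t\qquad(t_1\le s\le t). \tag{17}$$

### B.2 Limit Points

Let $E\subset\mathcal C_1$ be an event of positive probability. It can be approximated in probability by events in $\mathcal F_s$, so (17) gives $\mathbb E[\pi(R_t)\mathbf 1_E]\to0$. This holds for every nontrivial irreducible $\pi$. By the Peter–Weyl theorem, the law of $R_t$ given $E$ converges weakly to Haar measure on $SO(r)$.

In particular, $E$ cannot be an event on which $R_t$ avoids a fixed nonempty open set from a fixed time on. A union over a countable base of open sets and over these times shows that, almost surely on $\mathcal C_1$, every point of $SO(r)$ is a limit point of $R_t$.

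### B.3 Equidistribution

Let $a<1/3$ and fix $\Lambda>0$. Divide time into blocks $[u_j,u_{j+1})$ of lengths $\ell_j=\lceil\Lambda\eta_{u_j}^{-3}\rceil$, starting from $u_1=t_1$. Since $\ell_j=o(u_j)$, the step size is asymptotically constant on each block. By (17), the sum $S_j$ of $Y_t$ over the $j$-th block satisfies

$$\big\|\mathbb E[S_j\mid\mathcal F_{u_j}]\big\|_2\le\big(C/\Lambda+o(1)\big)\ell_j,$$

with $C$ independent of $\Lambda$. Moreover $\|S_j\|_2\le2\ell_j$, and

$$\sum_j(\ell_j/u_{j+1})^2=O\Big(\sum_tt^{3a-2}\Big)<\infty .$$

The martingale convergence theorem and Kronecker's lemma show that the centred block sums contribute $o(T)$ up to time $T$. Hence $\limsup_T\|T^{-1}\sum_{t=t_1}^TY_t\|_2\le C/\Lambda$ almost surely.

Let $\Lambda\to\infty$ along the integers. Then the time average of $\pi(R_t)$ tends to zero almost surely on $\mathcal C_1$. There are countably many irreducible representations, so the Peter–Weyl theorem completes the proof. ∎

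## Appendix C. Proof of Theorem 3

### C.1 The Horizontal Average

Let $a>1/2$. Localize with $b<a/2$ chosen so that $b>1/4$ and $a-b<1/2$. We follow the argument of Polyak and Juditsky (1992). By (8), for $t_1\le t<\tau$,

$$H\Delta_t=\frac{\Delta_t-\Delta_{t+1}}{\eta_t}-\xi_{i_t}-\zeta_t,\qquad \zeta_t=O(t^{-b}),\quad\mathbb E[\zeta_t\mid\mathcal F_t]=O(t^{-2b}).$$

Sum this identity up to time $T$. By summation by parts, the first term contributes $O(T^{a-b})$. The conditional means of $\zeta_t$ contribute $O(T^{1-2b})$, and the centred parts contribute $o(\sqrt T)$ by Lemma 5. Thus, almost surely on $\mathcal C$,

$$\bar\Delta_T=-\frac1T\sum_{t=t_0}^TH^{-1}\xi_{i_t}+o(T^{-1/2}). \tag{18}$$

The central limit theorem for independent, identically distributed terms remains valid conditionally on any event of positive probability. To see this, approximate the event by one that depends on finitely many indices. Hence $\sqrt T\mathcal J\bar\Delta_T\Rightarrow\mathcal N$. The law of the iterated logarithm also gives $\bar\Delta_T=O(T^{-1/2}\log T)$ almost surely on $\mathcal C$.

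### C.2 Parts (a)–(c)

By Theorem 1, $R_t$ converges. Along each sample path, multiply all iterates on the right by the inverse of this limit. This changes neither $\Delta_t$ nor $\hat X_T$, and (7) becomes

$$R_t=e^{-(s_\infty-s_t)\Omega}+o(t^{-\theta}),\qquad s_\infty-s_t\sim\frac{\gamma^2}{2a-1}\,t^{1-2a}. \tag{19}$$

Since $1/2<a<1$, we can choose $\theta$ with $\max\{2a-1,\frac14\}<\theta<\frac{3a-1}2$. Put $d=2a-1$ if $\Omega\ne0$, and $d=\theta$ if $\Omega=0$. In both cases $R_t-I=O(t^{-d})$ and $d<1$.

Let $E_T$ be the mean of $\Delta_tR_t$, so that $\bar U_T=U^*\bar R_T+E_T$. Then

$$E_T=O(T^{-b}),\qquad E_T\bar R_T^\top=\bar\Delta_T+O(T^{-b-d})+o(T^{-1/2}).$$

Because $b>1/4$, it follows that

$$\hat X_T-X^*=\mathcal J\bar\Delta_T-U^*W_TU^{*\top}+O(T^{-b-d})+o(T^{-1/2}), \tag{20}$$

where $W_T:=I-\bar R_T\bar R_T^\top$. Each $R_t$ is orthogonal, so $W_T$ is the mean of $(R_t-\bar R_T)(R_t-\bar R_T)^\top$. In particular, $\|W_T\|$ is at most the mean of $\|R_t-I\|^2$.

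Under the hypotheses of (a) we have $d>1/4$. All terms of (20) after the first are then $o(T^{-1/2})$, and (a) follows from C.1. This also proves (b) and (c) when $\Omega=0$.

Now let $\Omega\ne0$ and $a\le5/8$. Then $d\le1/4<b$, so both error terms in (20) are $o(T^{-2d})$. By (19),

$$R_t=I-\frac{\gamma^2}d\,t^{-d}\,\Omega+o(t^{-d}).$$

Taking Riemann sums gives

$$T^{2d}W_T\to\frac{\gamma^4}{d^2}\Big(\frac1{1-2d}-\frac1{(1-d)^2}\Big)\Omega\Omega^\top=\frac{\gamma^4}{4(3-4a)(1-a)^2}\,\Omega\Omega^\top .$$

If $a=5/8$, then $2d=1/2$, and (20) gives (b). If $a<5/8$, then $\bar\Delta_T=o(T^{-2d})$, and (20) gives (c).

### C.3 Parts (d)–(f)

On $\mathcal C$ we always have $\hat X_T=U^*\bar R_T\bar R_T^\top U^{*\top}+o(1)$.

**(d)** Here $s_t=\gamma^2\log t+\text{const}+o(1)$. By (7),

$$\bar R_T=e^{s_T\Omega}\Big(\int_0^1x^{\gamma^2\Omega}\,dx\Big)R_\infty+o(1)=e^{s_T\Omega}(I+\gamma^2\Omega)^{-1}R_\infty+o(1).$$

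Hence $\bar R_T\bar R_T^\top\to(I+\gamma^4\Omega\Omega^\top)^{-1}$.

**(e)** Let $\mathrm i w\ne0$ be an eigenvalue of $\Omega$. Then

$$e^{\mathrm iws_t}=\frac{e^{\mathrm iws_{t+1}}-e^{\mathrm iws_t}}{\mathrm iw\eta_t^2}+O(\eta_t^2).$$

Summation by parts bounds the sum up to time $T$ by $O(T^{2a})+o(T)=o(T)$. So $\bar R_T\to\Pi R_\infty$ by (7).

**(f)** The defining representation $\pi(R)=R$ has no nonzero fixed vector when $r\ge2$. For $a<1/3$, Appendix B.3 therefore gives $\bar R_T\to0$.

Let $a=1/3$, and use the notation of Appendix B with this $\pi$. Let $E=\mathcal C_1\cap\{\hat X_T\to X^*\}$. Fix $\delta\in(0,\frac14)$, and let $Y'$ and $Y''$ be the means of $Y_t$ over the windows $[\delta T/2,\delta T]$ and $[T/2,T]$.

On $E$ we have $W_T\to0$, so the mean of $\|R_t-\bar R_T\|^2$ tends to zero. Both window means are then $\bar R_T+o(1)$, and hence $Y''Y'^*\to I$ on $E$.

On the other hand, (17) with $s=\lfloor\delta T\rfloor$ gives

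$$\big\|\mathbb E[Y''Y'^*\mid\mathcal F_s]\big\|_2\le C\delta^{c}+o(1).$$

Approximating $E$ by events in $\mathcal F_s$ and letting $T\to\infty$, we obtain $\mathbb P(E)\le C\delta^c\,\mathbb P(E)$. For small $\delta$ this forces $\mathbb P(E)=0$. ∎
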